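\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Efficient Adaptive Regret\\ against State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of time-varying linear systems, with regret measured against the best state feedback gain on each interval. The convex relaxations that handle this benchmark for fixed dynamics fail when the dynamics vary. We ask how rich the variation can be before efficiency has a price, and find a sharp threshold.

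Let the system matrices move arbitrarily in an $m$-dimensional linear space, and let the benchmark gains have closed-loop decay rate $\rho$. If $m\rho^4\le1$, a polynomial-time controller has regret $\tO(\sqrt{|I|})$ on every interval $I$ for convex costs, and polylogarithmic regret for strongly convex costs. Otherwise its rates are $|I|^{(1+\theta)/2}$ and $|I|^\theta$, where $\theta=1-4\log(1/\rho)/\log m$. Under a standard hypothesis on refuting random XOR formulas, both exponents are optimal for polynomial-time controllers. With unlimited computation there is no threshold. For switched systems the same results hold with the entropy of the switching rule in place of $\log m$.
\end{abstract}

\section{Introduction}

Many systems change all the time, but only in a few ways. A power converter alternates among a few circuits. A rotating machine has periodic coefficients. The linearizations of a pendulum all lie on one line segment. Such systems need not be close to time-invariant on any interval, yet they are often run with a single feedback gain. This paper determines when an efficient online controller can match the best such gain.

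\subsection{State feedback as a benchmark}

Gradu, Hazan and Minasyan \cite{GHM} introduced adaptive regret, the worst regret over all intervals, for the linear time-varying (LTV) system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t .
\end{equation}
The first benchmark they define is the class of \emph{sequentially stabilizing} gains $u_t=Kx_t$. Their guarantees, however, are against disturbance-action and disturbance-response policies, which they show to approximate state feedback for time-invariant dynamics.

The restriction is necessary. Minasyan et al.\ \cite{MGSH} showed that on LTV systems feedback can beat both convex classes by $\Omega(T)$, and that finding the best gain offline is NP-hard. This leaves open what an improper controller can do, and which property of the dynamics separates easy systems from hard ones. \textbf{How rich can the time variation be, if we are to compete with state feedback efficiently?}

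\subsection{Measuring the variation}

The response of a gain to a disturbance $i$ rounds old depends on the last $i$ system matrices, and has size about $\rho^i$. This suggests counting the \emph{windows} of consecutive systems. Let $N_I(\ell)$ be the number of linearly independent windows of length $\ell$ in the interval $I$, where a window is viewed as a tensor product. The quantity that governs our bounds is
\[
D_I=\max_{\ell\ge0}\ \rho^{4\ell}N_I(\ell).
\]
It can equal $1$ for a system that jumps by a constant amount in every round.

\subsection{Contributions}

\paragraph{An efficient controller.} We give a deterministic polynomial-time controller for general stable LTV systems. On every interval $I$ its regret against state feedback is $\tO(\sqrt{D_I|I|})$ for convex costs and $\tO(D_I)$ for strongly convex costs, up to factors polynomial in the dimension (Theorem~\ref{thm:main}). It needs no knowledge of $D_I$ or of the curvature.

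\paragraph{Matching lower bounds.} Under the random XOR hypothesis, the resulting exponents are optimal for every finite-state switching rule and every $\rho$ (Theorem~\ref{thm:hard}). The hard instances have a fixed, known quadratic cost, and all their system matrices may be announced in advance.

\begin{theorem}[Informal]
Let the switching rule have entropy $h$, and let $\lambda=\log(1/\rho)$. Under the random XOR hypothesis, the best exponents $\beta$ in regret bounds of the form $\mathrm{poly}(\mathrm{dimension})\cdot T^{\beta+o(1)}$ are:
\begin{center}
\begin{tabular}{l|cc}
 & convex costs & strongly convex costs\\\hline
unlimited computation & $1/2$ & $0$\\
polynomial time, $h\le4\lambda$ & $1/2$ & $0$\\
polynomial time, $h>4\lambda$ & $1-2\lambda/h$ & $1-4\lambda/h$
\end{tabular}
\end{center}
\end{theorem}

Only the lower bounds in the last row use the hypothesis. For convex costs and the larger benchmark of mode-scheduled dynamic controllers, we prove the same threshold and exponent unconditionally (Theorem~\ref{thm:sched}).

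\paragraph{Paper organization.} Section~\ref{sec:setting} fixes the model. Section~\ref{sec:control} presents the controller and its guarantee, and Section~\ref{sec:lower} the results on optimality. Complete proofs are in the appendix.

\subsection{Related work}

\paragraph{Regret minimization for control.} For fixed dynamics, efficient $\sqrt T$ regret against state feedback is due to \cite{ABHKS}, and polylogarithmic regret under adversarial noise to \cite{FS,Sim}. Baby and Wang \cite{BW} obtain polylogarithmic regret on every interval for fixed dynamics and a fixed quadratic cost. For LTV systems, the interval guarantees of \cite{GHM,ZCP} concern convexly parameterized policies, and \cite{Lin} gives local regret bounds for nonconvex ones. Covering the set of gains gives low regret in exponential time: see \cite{MGSH} for unknown LTV systems and \cite{Xu} for logarithmic regret on a known fixed system. We know of no earlier polynomial-time guarantee against state feedback when the dynamics change by a constant amount in every round.

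The $\Omega(\sqrt T)$ adaptive regret bound stated in \cite{GHM} concerns online convex optimization with memory, and is re-examined in \cite{Smoothed}. Our controller does not go through that problem.

\paragraph{Online learning tools.} Splitting a word into two halves is the Hankel factorization of realization theory; see \cite{SRD} for switched systems. Our bilinear learner builds on online matrix prediction \cite{HKS}, Christiano's log-determinant regularizer \cite{Chr}, and log-determinant projections \cite{KSD}. Trading memory for delay follows \cite{FS}. We also use interleaved copies for delay \cite{WO}, second-order aggregation \cite{GSE,EK}, surrogate gradients for projections \cite{CO}, and determinant doubling \cite{APS}. The step that yields fast rates is an expansion of the benchmark around the learner's own trajectory, described in Section~\ref{sec:control}.

\paragraph{Hardness of improper learning.} Deriving such hardness from the difficulty of refuting random formulas \cite{Fei} is the method of \cite{DLS}. XOR formulas are used in this way in \cite{Dan,BM}.

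\section{Problem Setting and Preliminaries}\label{sec:setting}

\paragraph{Notation.} Norms are Euclidean or spectral unless marked $F$ (Frobenius). We write $z_t=(x_t,u_t)\in\R^{d}$, with $d=d_x+d_u$, and take $T\ge2$. The constants $\kappa\ge1$ and $\rho,\rho_0\in(0,1)$ are fixed, and $\lambda=\log(1/\rho)$. The notation $O(\cdot)$ hides dependence on these constants, and $\tO(\cdot)$ also hides powers of $\log(dT)$. Running time counts exact arithmetic operations, with square roots and symmetric eigendecompositions as primitives.

\subsection{Online LTV control}

The state follows \eqref{eq:sys} from $x_1=0$. After choosing $u_t$, the controller pays $c_t(z_t)$ and observes $c_t,A_t,B_t$ and $x_{t+1}$. The adversary may be adaptive. For $j\le t$ put
\[
\Phi^K_{t,j}=(A_{t-1}+B_{t-1}K)\cdots(A_j+B_jK),\qquad \Phi^K_{t,t}=\Id,\qquad \Phi_{t,j}=\Phi^0_{t,j}.
\]
As in \cite{GHM}, the plant is sequentially stable.

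\begin{assumption}\label{as:sys}
For all $j\le t$ we have $\|w_t\|\le1$, $\|B_t\|\le\kappa$ and $\|\Phi_{t,j}\|\le\kappa\rho_0^{t-j}$.
\end{assumption}
\begin{assumption}\label{as:cost}
Each $c_t$ is convex, and its subgradients at $z$ have norm at most $\kappa\max\{1,\|z\|\}$.
\end{assumption}

For $I=[r,s]$, the benchmark consists of the gains that are sequentially stabilizing on $I$:
\[
\Pi_I=\{K:\ \|K\|\le\kappa,\ \ \|\Phi^K_{t,j}\|\le\kappa\rho^{t-j}\text{ for }r\le j\le t\le s\}.
\]
Let $z^K_t=(x^K_t,u^K_t)$, with $u_t^K=Kx_t^K$, be the trajectory from $x^K_r=x_r$ under the realized systems and disturbances. Define
\[
\Reg_I=\sup_{K\in\Pi_I}\ \sum_{t\in I}\big(c_t(z_t)-c_t(z^K_t)\big).
\]
One could instead run a gain $K\in\Pi_{[T]}$ from time $1$. Our controller has bounded states, so this moves $z_t^K$ by $O(\rho^{t-r})$ and changes its cost on $I$ by $O(1)$.

\subsection{Window rank and switching rules}

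Let $\sigma_t=[A_t,B_t]/(\kappa\sqrt d)$, so that $\|\sigma_t\|_F\le1$. The \emph{window} over $[j,j+\ell-1]$ is the tensor $\sigma_j\otimes\cdots\otimes\sigma_{j+\ell-1}$. The empty window is the scalar $1$.

\begin{definition}
The window rank $N_I(\ell)$ is the dimension of the span of the windows of length $\ell$ contained in $I$. We set $D_I=\max_{\ell\ge0}\rho^{4\ell}N_I(\ell)$, so that $1\le D_I\le|I|$.
\end{definition}

A \emph{switching rule} is a finite strongly connected directed graph whose edges are labelled by modes in $\mathbb Z_m$, with distinct labels on the edges leaving each vertex. Its \emph{entropy} $h$ is the logarithm of the spectral radius of its adjacency matrix. A system \emph{follows} the rule if $[A_t,B_t]$ is a function of a mode $\mu_t$, and $\mu_1,\mu_2,\dots$ are the labels of a walk.

We use two consequences of the Perron--Frobenius theorem \cite[Chapter 4]{LM}, with constants depending on the rule. There are $O(e^{h\ell})$ walks of length $\ell$. For all large multiples $\ell$ of the period of the graph, there are $\Omega(e^{h\ell})$ closed walks of length $\ell$ at each vertex.

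\paragraph{Examples.}
\begin{enumerate}
\item If all $[A_t,B_t]$ lie in a linear space of dimension $m$, then $N_I(\ell)\le m^\ell$. This includes arbitrary motion in a polytope with $m$ vertices.
\item If the system follows a rule of entropy $h$, then $N_I(\ell)=O(e^{h\ell})$.
\item If the system changes at most $p$ times in $I$, then $N_I(\ell)\le1+p\ell$ and $D_I=O(1+p)$.
\item If $[A_t,B_t]=\sum_{j=1}^pC_je^{\mathrm i\omega_jt}$ is quasi-periodic, a window is linear in the degree-$\ell$ monomials of these $p$ exponentials. Hence $N_I(\ell)\le\binom{\ell+p-1}{\ell}$ and $D_I\le(1-\rho^4)^{-p}$.
\end{enumerate}

\section{Online Control against State Feedback}\label{sec:control}

Set
\[
U=\frac{\kappa^2}{1-\rho},\quad Z=U+\frac{\kappa(1+\kappa U)}{1-\rho_0},\quad G=\kappa Z\Big(1+\frac{\kappa^2}{1-\rho_0}\Big),\quad H=\Big\lceil\frac{\log T}{\log(1/\max\{\rho,\rho_0\})}\Big\rceil .
\]
Our controls lie in the ball $\mathcal U$ of radius $U$ about the origin, so $\|z_t\|\le Z$. Let $(g^x_t,g^u_t)$ be a subgradient of $c_t$ at $z_t$. The first-order effect of $u_t$ on present and future costs is measured by
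\begin{equation}\label{eq:q}
q_t=g_t^u+B_t^\top\sum_{j=t+1}^{\min\{t+H,T\}}\Phi_{j,t+1}^\top g_j^x,\qquad \|q_t\|\le G .
\end{equation}
This vector is known by the end of round $t+H$. Each learning component therefore keeps $H+1$ copies of its state, and round $t$ uses copy $t\bmod(H+1)$. A copy always receives its feedback before it is used again.

Algorithm~\ref{alg:main} aggregates experts $e=(I,D,R)$. Here $I\subseteq[T]$ is an interval, and $D\le2T$ and $R\le15\kappa^3Z\sqrt{d+T}$ belong to $\{1,2,4,\dots\}$. The number $D$ is a guess of $D_I$. The number $R$ is a guess of the distance between the learner's trajectory and the benchmark's. In each round $t\in I$ the expert proposes a control $u^e_t\in\mathcal U$, as specified in Appendix~\ref{app:expert}.

\begin{algorithm}[ht]
\caption{Split-Window Controller}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,\kappa,\rho,\rho_0$
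\STATE \textbf{Setup:} for each $e=(I,D,R)$, let $\eta_e=1/(4GUdR)$ and $W^e_0=\dots=W^e_H=1$
\FOR{$t=1,\dots,T$}
\STATE let $j=t\bmod(H+1)$, and collect $u^e_t$ from the experts whose interval contains $t$
\STATE play $u_t=\sum_e\eta_eW^e_ju^e_t\big/\sum_e\eta_eW^e_j$, summing over these experts
\STATE once $q_t$ is known, pass it to these experts and multiply each $W^e_j$ by $1+\eta_e\ip{q_t}{u_t-u^e_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sys} and~\ref{as:cost}, Algorithm~\ref{alg:main} runs in time $\mathrm{poly}(d,T)$ and satisfies, simultaneously for all intervals $I\subseteq[T]$,
\[
\Reg_I\le\tO\big(d^2\sqrt{D_I|I|}\big).
\]
If the costs on $I$ are $\alpha$-strongly convex with $\alpha\in(0,1]$, then also
\[
\Reg_I\le\tO\big(d^4D_I/\alpha\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Fix $K\in\Pi_I$ and let $V=\sum_{t\in I}\|z_t-z^K_t\|^2$. Up to a constant, the regret is at most $\sum_t\ip{q_t}{u_t-u^K_t}-\alpha V/2$. So it suffices to predict $u^K_t$ under linear losses. With $\Lambda=[K,-\Id]$, we expand around the learner's trajectory:
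\begin{equation}\label{eq:expand}
u^K_t=Kx_t+\sum_{i=1}^{t-r}K\Phi^K_{t,t-i+1}B_{t-i}\,\Lambda z_{t-i}.
\end{equation}

The coefficient at lag $i$ has norm $O(\rho^i)$. It is a product of two matrices, each a linear function of one half of the window. Such products can be learned efficiently at a price of $\sqrt{N_I(i/2)}$, whereas an unstructured linear function of the whole window would cost $\sqrt{N_I(i)}$. Since $\rho^i\sqrt{N_I(i/2)}\le\sqrt{D_I}$, this explains the fourth power.

Next, $\Lambda$ vanishes on the benchmark's trajectory, so $\sum_t\|\Lambda z_t\|^2=O(V)$. After whitening the observed vectors $z_t$, the unknown coefficients have size $O(\rho^i\sqrt{d+V})$, while the inputs have total energy only logarithmic in $T$. The linear regret is then $\tO(d^2\sqrt{D_I(d+V)})$. Both bounds follow.
\end{proof}

\paragraph{Application to switched and parameter-varying systems.} Define $\theta=0$ if $h\le4\lambda$, and $\theta=1-4\lambda/h$ otherwise.

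\begin{corollary}\label{cor:entropy}
Suppose $N_I(\ell)\le Ce^{h\ell}$ for all $\ell$, with $C\ge1$ a constant. This holds under a switching rule of entropy $h$, and with $h=\log m$ for systems in an $m$-dimensional linear space. Then $\Reg_I\le\tO(d^2|I|^{(1+\theta)/2})$. For $\alpha$-strongly convex costs, $\Reg_I\le\tO(d^4|I|^\theta/\alpha)$.
\end{corollary}
\begin{proof}
We have $N_I(\ell)\le|I|^\theta(Ce^{h\ell})^{1-\theta}\le C|I|^\theta\rho^{-4\ell}$, so $D_I\le C|I|^\theta$.
\end{proof}

\begin{remark}[Dwell time]
Suppose there are $m\ge2$ modes and each must be held for at least $\tau$ rounds. The entropy solves $e^{-h}+(m-1)e^{-\tau h}=1$. The condition $h\le4\lambda$ is therefore
\[
\rho^4+(m-1)\rho^{4\tau}\le1 .
\]
For two modes and unrestricted switching it reads $\rho\le2^{-1/4}\approx0.84$.
\end{remark}

\section{Optimality of the Threshold}\label{sec:lower}

Without a limit on running time, the variation of the dynamics does not matter. This follows from a covering argument of the kind used in \cite{MGSH,Xu}.

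\begin{proposition}\label{prop:net}
Under Assumptions~\ref{as:sys} and~\ref{as:cost}, a controller running in time exponential in $d_xd_u\log T$ has $\Reg_I\le\tO(d\sqrt{|I|})$ on every interval, and $\Reg_I\le\tO(d^2/\alpha)$ for $\alpha$-strongly convex costs with $\alpha\in(0,1]$.
\end{proposition}

The exponent $1/2$ is optimal. Take the scalar system $A_t=B_t=0$, $w_t=1$, costs $\pm u$ with random signs, and the gains $K=\pm1$.

For efficient controllers we need a hardness assumption. A $k$-XOR formula on $\xi\in\{\pm1\}^n$ is a list of constraints $\xi_{i_1}\cdots\xi_{i_k}=y$. In a \emph{random} formula, the $k$-tuples of distinct indices and the signs $y$ are all independent and uniform.

\begin{hypothesis}[Random XOR]\label{hyp}
For each even $k\ge6$, no randomized polynomial-time algorithm does both of the following for all large $n$, on formulas with $n^{k/2-1}$ constraints:
\begin{enumerate}
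\item it accepts with probability at least $2/3$ whenever some assignment satisfies at least $3/4$ of the constraints;
\item it accepts a random formula with probability at most $1/3$.
\end{enumerate}
\end{hypothesis}

This is a weak form of the conjecture that efficient refutation needs about $n^{k/2}$ constraints. At the stated density the best known algorithms take time $\exp(n^{\Omega(1)})$ \cite{RRS}, and the sum-of-squares hierarchy provably needs degree $n^{\Omega(1)}$ \cite{KMOW}. Our reduction is valid in both the bit model and the arithmetic model. The hypothesis is to be read in the same model as the controller.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. Fix a switching rule of entropy $h$ and constants $C,\epsilon>0$. No randomized controller running in time $\mathrm{poly}(d,T)$ has either of the following guarantees on all systems that follow the rule and satisfy Assumption~\ref{as:sys}.
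\begin{enumerate}
\item[(a)] For $h>2\lambda$: $\ \E\,\Reg_{[T]}\le Cd^CT^{1-2\lambda/h-\epsilon}$ whenever the cost is $\frac12\|Px\|^2$, with $P$ a known coordinate projection.
\item[(b)] For $h>4\lambda$: $\ \E\,\Reg_{[T]}\le Cd^CT^{1-4\lambda/h-\epsilon}$ whenever the cost is $\frac12(\|x\|^2+\|u\|^2)$.
\end{enumerate}
This holds even if the adversary is oblivious, $A_t=0$, $\|B_t\|\le\rho$, and $B_1,\dots,B_T$ are announced in advance.
\end{theorem}

In these instances every gain with $\|K\|\le1$ belongs to the benchmark, so the difficulty is unrelated to certifying stability. A diagonal gain stores an assignment. The switching signal steers a disturbance through the $k$ coordinates of a constraint, and the closed loop multiplies their signs. Naming one variable takes $(\log n)/h$ rounds, so the product emerges with amplitude $n^{-k\lambda/h}$. At the horizon $T\approx n^{k/2}$ this is $T^{-2\lambda/h}$. The benchmark gains this amount per constraint in case (a), and its square in case (b). Taking the rule that allows all sequences of $m$ modes shows that Corollary~\ref{cor:entropy} is also tight for $m$-dimensional spaces of systems.

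For a larger benchmark, no hypothesis is needed. Suppose the mode $\mu_t$ is observed along with $(A_t,B_t)$. A \emph{scheduled dynamic controller} has an internal state $\varsigma_t$ of any finite dimension, and acts by
\[
\varsigma_1=0,\qquad \varsigma_{t+1}=E_{\mu_t}\binom{x_t}{\varsigma_t},\qquad u_t=\bar K\binom{x_t}{\varsigma_t}.
\]
We require $\|\bar K\|\le\kappa$, and that the closed-loop transition matrices of $(x,\varsigma)$ satisfy $\|\bar\Phi_{t,j}\|\le\kappa\rho^{t-j}$.

\begin{theorem}\label{thm:sched}
Fix a switching rule of entropy $h$, and dimensions $d_x\ge2$, $d_u\ge1$. Under Assumptions~\ref{as:sys} and~\ref{as:cost}, the minimax regret on $[T]$ against scheduled dynamic controllers is $T^{(1+\theta)/2+o(1)}$. A polynomial-time controller attains it.
\end{theorem}

\section{Conclusion}

Efficient control against state feedback retains the time-invariant rates as long as the exponential growth rate of the window rank is at most four times the decay exponent of the benchmark. Beyond that point we determined the exponents, conditionally on the random XOR hypothesis.

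We have not optimized the powers of $d$ or the running time, and we have not analyzed rounding errors. It would be useful to have a controller with time $\mathrm{poly}(d,\log T)$ per round below the threshold. We also do not know the right rates for strongly convex costs against dynamic controllers, whose internal state is not controlled by the curvature of the cost.

\appendix

\section{Proofs of the Upper Bounds}

All inequalities in this appendix hold for every realized sequence, and hence against adaptive adversaries. For $K\in\Pi_I$, unrolling the closed loop gives $\|x^K_t\|\le\kappa Z\rho^{t-r}+\kappa/(1-\rho)$. Consequently
\begin{equation}\label{eq:bounded}
\|u^K_t\|\le U+\kappa^2Z\rho^{t-r},\qquad \|z_t-z^K_t\|\le5\kappa^2Z .
\end{equation}
In particular, $\Reg_I\le O(|I|)$ for any controller that plays in $\mathcal U$.

\subsection{Linearization and aggregation}

\begin{lemma}\label{lem:lin}
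Let $z'_t=(x'_t,u'_t)$ be a trajectory of \eqref{eq:sys} on $I=[r,s]$ with $x'_r=x_r$ and $\|u'_t\|=O(1)$. If the costs on $I$ are $\alpha$-strongly convex with $\alpha\ge0$, then
\[
\sum_{t\in I}\big(c_t(z_t)-c_t(z'_t)\big)\le\sum_{t\in I}\ip{q_t}{u_t-u'_t}-\frac\alpha2\sum_{t\in I}\|z_t-z'_t\|^2+O(1).
\]
\end{lemma}
\begin{proof}
We have $c_j(z_j)-c_j(z'_j)\le\ip{g_j}{z_j-z'_j}-\frac\alpha2\|z_j-z'_j\|^2$, and $x_j-x'_j=\sum_{t=r}^{j-1}\Phi_{j,t+1}B_t(u_t-u'_t)$. Exchanging sums gives
\[
\sum_{j\in I}\ip{g_j}{z_j-z'_j}=\sum_{t\in I}\ip{q^I_t}{u_t-u'_t},
\]
where $q^I_t$ is \eqref{eq:q} with upper limit $s$. Finally $\|q^I_t-q_t\|\le G\rho_0^{\min\{H,s-t\}}$, which sums to $O(1)$ over $I$.
\end{proof}

\begin{lemma}\label{lem:agg}
Run the weighting scheme of Algorithm~\ref{alg:main} on any finite set $\mathcal E$ of experts whose intervals cover $[T]$, with proposals in $\mathcal U$ and rates $0<\eta_e\le1/(4GU)$. Every expert $e$, with interval $I$, satisfies
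\[
\sum_{t\in I}\ip{q_t}{u_t-u^e_t}\le\frac{(H+1)\log|\mathcal E|}{\eta_e}+\eta_eG^2\sum_{t\in I}\|u_t-u^e_t\|^2 .
\]
\end{lemma}
\begin{proof}
Every multiplier lies in $[1/2,3/2]$, so the weights are positive. By the choice of $u_t$, an update leaves $\sum_eW^e_j$ unchanged. Hence $\log W^e_j\le\log|\mathcal E|$ after all updates. Use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and sum over the $H+1$ values of $j$.
\end{proof}

\subsection{Learning a product of two linear maps}

In each round of the following problem, the learner sees $a,b\in\R^n$ of norm at most $1$, and $v\in\R^{d'}$ with $d'\le d$. It predicts $\hat y\in\R^{d_u}$ and then receives a loss vector $q$. Define two matrices with $\bar n=n(d_u+d')$ rows:
\[
F_a=\binom{a\otimes\Id_{d_u}}{0},\qquad F'_b=\binom{0}{b\otimes\Id_{d'}} .
\]

\begin{algorithm}[ht]
\caption{Bilinear learner with parameters $(n,\gamma,\Gamma)$}\label{alg:bil}
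\begin{algorithmic}[1]
\STATE \textbf{Setup:} $J=\Id_{\bar n}/(1+\Gamma^2)$
\FOR{each round, with input $(a,b,v)$}
\STATE for $F=F_a$ and then $F=F'_b$: add $FPF^\top$ to $J$, where $P$ projects onto the eigenspaces of $F^\top J^{-1}F$ with eigenvalues above $7$\label{ln:proj}
\STATE predict $\hat y=F_a^\top J^{-1}F'_bv$, receive $q$, and let $f=F_aq$, $f'=F'_bv$
\STATE if $14\gamma\|q\|\|v\|\le1$, add $\frac\gamma2(ff'^\top+f'f^\top)$ to $J$\label{ln:grad}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bil}
In Algorithm~\ref{alg:bil}, $J$ stays positive definite and $\|\hat y_t\|\le7\|v_t\|$. Let $\mathcal P:\R^n\to\R^{d_u\times p}$ and $\mathcal Q:\R^n\to\R^{p\times d'}$ be linear, with $p$ arbitrary. Suppose that $\|\mathcal P(a_t)\|,\|\mathcal Q(b_t)\|\le1$ in every round, and that $\|\mathcal P(e_j)\|,\|\mathcal Q(e_j)\|\le\Gamma$ on the standard basis. Then
\[
\sum_t\ip{q_t}{\hat y_t-\mathcal P(a_t)\mathcal Q(b_t)v_t}\le\frac{2nd\log(1+\Gamma^2)}\gamma+112\gamma\sum_t\|q_t\|^2\|v_t\|^2 .
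\]
\end{lemma}
\begin{proof}
Write $C=F^\top J^{-1}F$. By the Woodbury identity, an update in line~\ref{ln:proj} replaces $C$ by $C-CP(\Id+PCP)^{-1}PC$. Thus each eigenvalue $c>7$ becomes $c/(1+c)$, and the others are unchanged. The second update can only decrease $J^{-1}$. So at prediction time
\[
\|J^{-1/2}F_a\|^2\le7,\qquad\|J^{-1/2}F'_b\|^2\le7,
\]
which gives $\|\hat y\|\le7\|v\|$. An update in line~\ref{ln:grad} replaces $J$ by $J^{1/2}(\Id+\Delta)J^{1/2}$, where $\Delta$ is symmetric and
\[
\tr\Delta=\gamma\ip q{\hat y},\qquad\|\Delta\|_F\le7\gamma\|q\|\|v\|\le1/2 .
\]
Hence $J$ stays positive definite.

Stack $\mathcal P(e_1),\dots,\mathcal P(e_n),\mathcal Q(e_1)^\top,\dots,\mathcal Q(e_n)^\top$ vertically into a matrix $Y$, and let $X=\Id+YY^\top$. Then $F_a^\top Y=\mathcal P(a)$, $F_b'^\top Y=\mathcal Q(b)^\top$ and $F_a^\top F'_b=0$. In every round, therefore,
\[
F_a^\top XF_a\preceq2\,\Id,\qquad F_b'^\top XF'_b\preceq2\,\Id,\qquad F_a^\top XF'_bv=\mathcal P(a)\mathcal Q(b)v=:y^\star .
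\]
Consider the potential $\Psi=\tr(JX)-\log\det(JX)-\bar n\ge0$. The diagonal entries of $X$ are at most $1+\Gamma^2$, and $\det X\ge1$. So initially $\Psi\le\bar n\log(1+\Gamma^2)$.

An update in line~\ref{ln:proj} raises the trace by at most $2\operatorname{rank}P$, and raises the log-determinant by at least $(\log8)\operatorname{rank}P$. Since $\log8>2$, it does not increase $\Psi$. An update in line~\ref{ln:grad} changes $\Psi$ by
\[
\gamma\ip q{y^\star}-\log\det(\Id+\Delta)\le-\gamma\ip q{\hat y-y^\star}+49\gamma^2\|q\|^2\|v\|^2,
\]
because $\log\det(\Id+\Delta)\ge\tr\Delta-\|\Delta\|_F^2$. If that update is skipped, then
\[
\ip q{\hat y-y^\star}\le8\|q\|\|v\|\le112\gamma\|q\|^2\|v\|^2 .
\]
Sum over the rounds, and use $\Psi\ge0$ and $\bar n\le2nd$.
\end{proof}

The maps need to be small only on the inputs that occur. The bound $\Gamma$ elsewhere enters through a logarithm. This is why stability along the realized sequence will suffice.

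\subsection{The experts}\label{app:expert}

We now define the expert $e=(I,D,R)$, where $I=[r,s]$.

\paragraph{Epochs.} Let $\Sigma_t=Z^2\Id+\sum_{j=r}^{t-1}z_jz_j^\top$, formed from the trajectory actually played. The first epoch starts at $r$. If the current epoch started at $\tau$, the next starts at the first $t$ with $\det\Sigma_t>2\det\Sigma_\tau$. Since $Z^2\Id\preceq\Sigma_t\preceq TZ^2\Id$, there are at most $1+d\log_2T$ epochs.

Within the epoch starting at $\tau$, write $\Sigma=\Sigma_\tau$ and let $S$ be its upper left $d_x\times d_x$ block. Put
\[
\hat K=\Big(\sum_{j=r}^{\tau-1}u_jx_j^\top\Big)S^{-1},\qquad v_{0,t}=S^{-1/2}x_t,\qquad v_{i,t}=\Sigma^{-1/2}z_{t-i}\quad(1\le i\le t-r).
\]

\paragraph{Window coordinates.} For each length, run Gram--Schmidt on the windows in $I$ as they arrive. The coordinates of a window are final when it arrives, because later basis vectors are orthogonal to it. The inner product of two windows is the product of the Frobenius inner products of their factors, so no tensor is ever formed.

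For $0\le i\le H$ set
\[
n_i=\min\{T,\lfloor D\rho^{-2i-2}\rfloor\},\qquad\beta_i=\kappa^4\rho^{i-1}R,\qquad\Gamma=(2\kappa^2d^2/\rho)^H .
\]
With $\ell=\lfloor i/2\rfloor$, let $a_{i,t}$ be the coordinate vector of the window over $[t-\ell,t-1]$, and $b_{i,t}$ that of the window over $[t-i,t-\ell-1]$. Both are padded with zeros or truncated to length $n_i$.

\paragraph{Prediction.} At the start of each epoch, create for each lag $i\le H$ a set of $H+1$ fresh interleaved copies of Algorithm~\ref{alg:bil}, with parameters $(n_i,\sqrt{n_i},\Gamma)$. In round $t$, for $i\le\min\{H,t-r\}$, the current copy receives $(a_{i,t},b_{i,t},v_{i,t})$ and returns $\hat y_{i,t}$. The expert proposes the projection $u^e_t$ onto $\mathcal U$ of
\[
y_t=\hat Kx_t+\sum_{i=0}^{\min\{H,t-r\}}\beta_i\hat y_{i,t}.
\]
The feedback to these copies is $\tilde q_t=q_t+Gy_t/\|y_t\|$ if $\|y_t\|>U$, and $\tilde q_t=q_t$ otherwise. Then $\|\tilde q_t\|\le2G$, and for every $u$,
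\begin{equation}\label{eq:clip}
\ip{q_t}{u^e_t-u}\le\ip{\tilde q_t}{y_t-u}+G(\|u\|-U)_+ .
\end{equation}
Indeed, if $\|y_t\|>U$ then $\ip{q_t}{u^e_t-y_t}\le G(\|y_t\|-U)$ and $\ip{y_t/\|y_t\|}{y_t-u}\ge\|y_t\|-\|u\|$.

\begin{lemma}\label{lem:expert}
Let $K\in\Pi_I$ and $V=\sum_{t\in I}\|z_t-z^K_t\|^2$. If $D\ge D_I$ and $R^2\ge2\kappa^2(Z^2d+V)$, then
\[
\sum_{t\in I}\ip{q_t}{u^e_t-u^K_t}\le\tO(d^2R\sqrt D),\qquad\sum_{t\in I}\|u^e_t-u_t\|^2\le\tO(d^2R^2).
\]
\end{lemma}
\begin{proof}
Fix an epoch, with last round $t'$.

\emph{Step 1: the inputs have small energy.} Since $\Sigma_{t'}\succeq\Sigma$ and $\det\Sigma_{t'}\le2\det\Sigma$, we have $\Sigma_{t'}\preceq2\Sigma$. For $i\ge1$, the sum of $z_{t-i}z_{t-i}^\top$ over rounds $t\ge r+i$ of the epoch is at most $\Sigma_{t'}$. The same holds for $i=0$, because $z_{t'}z_{t'}^\top\preceq Z^2\Id$. Taking the upper left block when $i=0$, we obtain
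\begin{equation}\label{eq:energy}
\sum_{t\text{ in the epoch}}\|v_{i,t}\|^2\le2d\qquad\text{for each }i .
\end{equation}

\emph{Step 2: the whitened coefficients are small.} Let $\Lambda=[K,-\Id]$. Then $\|\Lambda\|^2\le2\kappa^2$ and $\Lambda z^K_t=0$, so $\sum_{t\in I}\|\Lambda z_t\|^2\le2\kappa^2V$. Hence
\[
\|\Lambda\Sigma^{1/2}\|_F^2=Z^2\|\Lambda\|_F^2+\sum_{j=r}^{\tau-1}\|\Lambda z_j\|^2\le R^2 .
\]
The matrix $\hat K$ minimizes $\varphi(K')=Z^2\|K'\|_F^2+\sum_{j=r}^{\tau-1}\|K'x_j-u_j\|^2$. Completing the square gives
\[
\|(K-\hat K)S^{1/2}\|_F^2=\varphi(K)-\varphi(\hat K)\le\varphi(K)\le R^2 .
\]

\emph{Step 3: factorization.} Subtracting the two state equations gives
\[
x^K_{t+1}-x_{t+1}=(A_t+B_tK)(x^K_t-x_t)+B_t\Lambda z_t .
\]
With $x_r^K=x_r$ this proves \eqref{eq:expand}. The terms with $i>H$ have total norm $O(\rho^H)=O(1/T)$. For $1\le i\le H$ and $\ell=\lfloor i/2\rfloor$, the $i$th term equals
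\[
\beta_i\cdot\frac{K\Phi^K_{t,t-\ell}}{\kappa^2\rho^\ell}\cdot\frac{\Phi^K_{t-\ell,t-i+1}B_{t-i}\Lambda\Sigma^{1/2}}{\kappa^2\rho^{i-\ell-1}R}\cdot v_{i,t}.
\]
Both fractions have norm at most $1$, by $K\in\Pi_I$ and Step 2.

The matrices $A_j+B_jK$ and $B_j$ are linear in $\sigma_j$. So the first fraction is a linear function of the window over $[t-\ell,t-1]$, and the second of the window over $[t-i,t-\ell-1]$. These two linear functions are fixed throughout the epoch. Both windows have length at most $(i+1)/2$, so the corresponding ranks are at most $\min\{T,D_I\rho^{-2i-2}\}$. Hence no coordinate is truncated. We can therefore write the fractions as $\mathcal P_i(a_{i,t})$ and $\mathcal Q_i(b_{i,t})$, with $\mathcal P_i,\mathcal Q_i$ linear and zero on unused coordinates.

To check the bound $\Gamma$, note that a unit tensor of order $j\le H$ has entrywise $\ell_1$ norm at most $d^j$. When $\sigma$ is an elementary matrix, each factor $A+BK$ or $B$ has norm at most $2\kappa^2\sqrt d$. So on a Gram--Schmidt basis vector either map has norm at most $(2\kappa^2d^{3/2}/\rho)^j\le\Gamma$.

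For $i=0$ both windows are empty, and we take $\mathcal P_0(e_1)=\Id$ and $\mathcal Q_0(e_1)=(K-\hat K)S^{1/2}/\beta_0$. Altogether,
\begin{equation}\label{eq:diff}
y_t-u^K_t=\sum_i\beta_i\big(\hat y_{i,t}-\mathcal P_i(a_{i,t})\mathcal Q_i(b_{i,t})v_{i,t}\big)+\varepsilon_t,\qquad\|\varepsilon_t\|=O(1/T).
\end{equation}

\emph{Step 4: summation.} Apply Lemma~\ref{lem:bil} to the $H+1$ copies at lag $i$, and use \eqref{eq:energy}. In one epoch, this lag contributes to $\sum_t\ip{\tilde q_t}{y_t-u^K_t}$ at most
\[
\beta_i\sqrt{n_i}\,\big(2d(H+1)\log(1+\Gamma^2)+896\,G^2d\big)=\tO(dR\sqrt D),
\]
since $\beta_i\sqrt{n_i}\le\kappa^4\rho^{-2}R\sqrt D$ and $\log\Gamma=O(H\log d)$. There are $H+1$ lags and $\tO(d)$ epochs. By \eqref{eq:bounded}, the last term of \eqref{eq:clip} at $u=u^K_t$ sums to $O(1)$. This proves the first claim.

Equation \eqref{eq:diff} also gives $\|y_t-u^K_t\|\le8\sum_i\beta_i\|v_{i,t}\|+\|\varepsilon_t\|$. We have $\sum_i\beta_i=O(R)$. By Minkowski's inequality and \eqref{eq:energy}, the sum of $\|y_t-u^K_t\|^2$ over an epoch is $O(dR^2)$. Since $u_t\in\mathcal U$,
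\[
\sum_{t\in I}\|u^e_t-u_t\|^2\le\sum_{t\in I}\|y_t-u_t\|^2\le2V+2\sum_{t\in I}\|y_t-u^K_t\|^2=\tO(d^2R^2).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:net}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $\tO(T^2)$ experts. Each maintains $O(H^2)$ matrices of order at most $2dT$. So the running time is polynomial.

Fix $I$ and $K\in\Pi_I$. Let $D$ and $R$ be the least powers of two allowed in Lemma~\ref{lem:expert}. By \eqref{eq:bounded}, $V\le25\kappa^4Z^2|I|$, so $e=(I,D,R)$ is one of the experts. Lemma~\ref{lem:agg} and the second claim of Lemma~\ref{lem:expert} give $\sum_{t\in I}\ip{q_t}{u_t-u^e_t}\le\tO(dR)$. Adding the first claim and applying Lemma~\ref{lem:lin},
\[
\sum_{t\in I}\big(c_t(z_t)-c_t(z^K_t)\big)\le\Xi\sqrt{d+V}-\frac\alpha2V,\qquad\Xi=\tO(d^2\sqrt{D_I}).
\]
With $\alpha=0$ this is the first bound when $|I|\ge d$. When $|I|<d$, the trivial bound $O(|I|)$ suffices. For $\alpha\in(0,1]$, the right side is at most $\Xi^2/(2\alpha)+d/2$.
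\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Take a spectral-norm net of $\{\|K\|\le\kappa\}$ with mesh $(1-\rho)/(2\kappa^2T)$ and logarithmic size $O(d_xd_u\log T)$. Use one expert for each interval $I$, net point $K'$, and rate $\eta=1/(4GUR)$, with $R$ ranging as before. This expert simulates $K'$ from $x_r$ and proposes the projection of $u^{K'}_t$ onto $\mathcal U$.

Let $K\in\Pi_I$, let $K'$ be the nearest net point, and put $\Delta_t=x^{K'}_t-x^K_t$. Then
\[
\Delta_{t+1}=(A_t+B_tK)\Delta_t+B_t(K'-K)(x^K_t+\Delta_t).
\]
Hence $\max_I\|\Delta_t\|\le\frac1{2T}(\max_I\|x^K_t\|+\max_I\|\Delta_t\|)$, so $\|\Delta_t\|=O(1/T)$. With \eqref{eq:bounded} this gives $\sum_{t\in I}\|u^e_t-u^K_t\|=O(1)$. By Lemmas~\ref{lem:lin} and~\ref{lem:agg}, the regret against $K$ is at most
\[
\tO(d^2R)+O\big((V+1)/R\big)-\alpha V/2 .
\]
Choose $R$ within a factor $2$ of $\max\{1,\sqrt{V+1}/d\}$. The bound becomes $\tO(d^2+d\sqrt V)-\alpha V/2$. Both claims follow, using the trivial bound for the first when $|I|<d^2$.
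\end{proof}

\section{Proofs of Optimality}

Fix a vertex of the switching rule. Let $\Omega_\ell\subseteq\mathbb Z_m^\ell$ be the set of label words of closed walks of length $\ell$ at that vertex. Distinct walks from the vertex have distinct words, and any concatenation of these words follows the rule. If $h>0$, the Perron--Frobenius bounds show that the least $\ell$ with $|\Omega_\ell|\ge N$ is $(1+o(1))(\log N)/h$ as $N\to\infty$.

\subsection{Proof of Theorem~\ref{thm:hard}}

Put $\iota=0$ in case (a) and $\iota=1$ in case (b), and suppose the stated controller exists. After decreasing $\rho$ slightly and halving $\epsilon$, we may assume that $\rho$ is rational. Let $k$ be a large even constant. We are given a formula on $n$ variables with $M=n^{k/2-1}$ constraints, and we build a test that contradicts Hypothesis~\ref{hyp}.

\paragraph{Addressing the variables.} Let $\ell\ge2$ be least with $|\Omega_\ell|\ge n\log^2n$, so that $\ell=(1+o(1))(\log n)/h$. Draw a uniformly random map $\phi:\mathbb Z_m^\ell\to[n]$. We need the following property:
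\begin{equation}\label{eq:hash}
\text{for all $a\in\mathbb Z_m^\ell$ and $i\in[n]$, some $\omega\in\Omega_\ell$ has $\phi(a+\omega)=i$.}
\end{equation}
It fails with probability at most $m^\ell ne^{-|\Omega_\ell|/n}=o(1)$, and can be checked in polynomial time. If it fails, the test rejects.

\paragraph{The system.} Let $L=k\ell$. The state and control spaces both have the orthonormal basis $e_{a,j}$, where $a\in\mathbb Z_m^\ell$ is a register and $0\le j\le L+1$ is a clock. Let $a\oplus_j\mu$ be $a$ with $\mu$ added to coordinate $j\bmod\ell$, counting coordinates from $0$. In mode $\mu$, take $A=0$ and
\[
B^{(\mu)}e_{a,j}=\begin{cases}\rho\,e_{a\oplus_j\mu,\,j+1}&j<L,\\ \rho\,e_{a,L+1}&j=L,\\0&j=L+1.\end{cases}
\]
The nonzero columns are orthogonal, so $\|B^{(\mu)}\|=\rho$. Every gain of norm at most $1$ thus lies in $\Pi_{[T]}$. In case (a), let $P$ project onto the coordinates with clock $L+1$. Set
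\[
b=\rho^{L+1},\qquad\delta=\begin{cases}1&\iota=0,\\(1-\rho^2)b/8&\iota=1,\end{cases}\qquad\zeta=\frac{M\delta b}{16}.
\]

\paragraph{The episodes.} Each constraint $\xi_{i_1}\cdots\xi_{i_k}=y$ becomes an episode of $(k+2)\ell$ rounds. By \eqref{eq:hash}, choose successively $\omega_1,\dots,\omega_k\in\Omega_\ell$ so that $a_j=\omega_1+\dots+\omega_j$ has $\phi(a_j)=i_j$. This choice does not use any of the signs. The modes of the episode spell $\omega_0\omega_1\cdots\omega_k\omega_0$, where $\omega_0\in\Omega_\ell$ is a fixed filler.

Let $t_0$ be the first round of $\omega_1$. The only nonzero disturbances of the episode are
\[
w_{t_0-1}=\delta e_{0,0},\qquad w_{t_0+L}=-y\,e_{a_k,L+1}.
\]

\paragraph{The parameters.} We have $T=M(k+2)\ell$ and $d=2(L+2)m^\ell$. For fixed $k$ and $n\to\infty$,
\[
T=M^{1+o(1)},\qquad d=M^{\frac{2\log m}{(k-2)h}+o(1)},\qquad\zeta=M^{1-\frac k{k-2}\cdot\frac{2(1+\iota)\lambda}h+o(1)} .
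\]
Since $h>2(1+\iota)\lambda$, we can fix $k$ so large that, for all large $n$,
\begin{equation}\label{eq:zeta}
\zeta\ge M^{\Omega(1)}\qquad\text{and}\qquad Cd^CT^{1-2(1+\iota)\lambda/h-\epsilon}\le2\zeta .
\end{equation}

\paragraph{The test.} Simulate the controller. In the episode with sign $y_\nu$, let $p_\nu$ be the $(a_k,L+1)$ coordinate of $B_{t_0+L}u_{t_0+L}$. It is determined before $y_\nu$ affects any observation. The cost in the next round is at least $\frac12(p_\nu-y_\nu)^2$, and all costs are nonnegative. So the controller's total cost is at least $M/2-Y$, where
\[
Y=\sum_{\nu=1}^M\Big(p_\nu y_\nu-\frac{p_\nu^2}2\Big)\le\frac M2 .
\]
Run the simulation $M$ times on the same instance with independent coins, and accept if some run has $Y\ge\zeta$. This takes time polynomial in $n$.

\paragraph{Random formulas are rejected.} The sign $y_\nu$ is uniform given the earlier signs, the controller's coins and the entire mode sequence. Since $\cosh p\le e^{p^2/2}$, each run has $\E e^Y\le1$. By Markov's inequality and a union bound, the test accepts with probability at most $Me^{-\zeta}=o(1)$.

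\paragraph{Nearly satisfiable formulas are accepted.} Suppose that $\xi$ satisfies at least $3/4$ of the constraints, and that \eqref{eq:hash} holds. Let $K$ be diagonal. Its entry at $(a,j)$ is $\xi_{\phi(a)}$ for $j\in\{\ell,2\ell,\dots,k\ell\}$, is $0$ for $j=L+1$, and is $1$ otherwise.

Consider an episode that $K$ starts at state $0$, and let $\chi=\xi_{i_1}\cdots\xi_{i_k}$. For $0\le j\le L$, the state and control in round $t_0+j$ are each $\pm\delta\rho^j$ times a basis vector with clock $j$. At clocks $\ell,\dots,k\ell$ the register equals $a_1,\dots,a_k$. Therefore
\[
u^K_{t_0+L}=\delta\rho^L\chi\,e_{a_k,L},\qquad x^K_{t_0+L+1}=(\delta b\chi-y)\,e_{a_k,L+1},\qquad u^K_{t_0+L+1}=0 .
\]
The state then returns to $0$, so by induction every episode starts there. The episode costs at most
\[
\frac12(\delta b\chi-y)^2+\frac{\iota\,\delta^2}{1-\rho^2}\le\frac12-\delta b\,\chi y+\frac{\delta b}4,
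\]
using the choice of $\delta$ and $b\le1/4$ for large $n$. The average of $\chi y$ over the constraints is at least $1/2$. So the total cost of $K$ is at most $M/2-4\zeta$, and $\Reg_{[T]}\ge4\zeta-Y$.

By \eqref{eq:zeta} and the assumed guarantee, $\E Y\ge2\zeta$, where the expectation is over the controller's coins. Since $Y\le M/2$, each run has $Y\ge\zeta$ with probability at least $2\zeta/M$. The test accepts with probability at least $1-e^{-2\zeta}-o(1)$, which contradicts Hypothesis~\ref{hyp}.\qed

\subsection{Proof of Theorem~\ref{thm:sched}}

\paragraph{Upper bound.} A scheduled controller $\pi$ plays
\[
u^\pi_t=\sum_{i=0}^{t-2}\bar K\bar\Phi_{t,t-i}\binom{\Id}{0}w_{t-i-1}\in\mathcal U .
\]
The lags above $H$ contribute $O(1/T)$. For $i\le H$ and $\ell=\lfloor i/2\rfloor$, the coefficient is $\kappa^3\rho^i$ times the product of
\[
\frac{\bar K\bar\Phi_{t,t-\ell}}{\kappa^2\rho^\ell}\qquad\text{and}\qquad\frac{\bar\Phi_{t-\ell,t-i}}{\kappa\rho^{i-\ell}}\binom{\Id}{0}.
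\]
Each factor has norm at most $1$ and depends on one half of the mode word. At most $n_i=\min\{T,\lceil Ce^{hi/2}\rceil\}$ different words occur as either half, where $C$ depends on the rule. Encode them as standard basis vectors of $\R^{n_i}$, in order of appearance. The factors are then linear maps as in Lemma~\ref{lem:bil}, with $\Gamma=1$.

For each lag, run $H+1$ interleaved copies of Algorithm~\ref{alg:bil} with $v=w_{t-i-1}$ and $\gamma=\sqrt{n_id/T}$. Play the projection onto $\mathcal U$ of $y_t=\sum_i\kappa^3\rho^i\hat y_{i,t}$, and use the feedback $\tilde q_t$ of Appendix~\ref{app:expert}. By Lemma~\ref{lem:lin}, inequality \eqref{eq:clip} and Lemma~\ref{lem:bil}, the regret is $\tO(\sum_{i\le H}\rho^i\sqrt{n_idT})$. As in Corollary~\ref{cor:entropy}, $\rho^{2i}n_i=O(T^\theta)$. So the regret is $\tO(\sqrt d\,T^{(1+\theta)/2})$.

\paragraph{Lower bound.} For $h\le4\lambda$, use the example after Proposition~\ref{prop:net}. For $h>4\lambda$ it suffices to take $d_x=2$ and $d_u=1$. Let $A=0$ and $B^{(\mu)}=b_\mu e_2$, with distinct $b_\mu\in[\rho/2,\rho]$. The cost is $\frac12\ip x{e_2}^2$.

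Let $\ell\ge2$ be least with $|\Omega_\ell|\ge T$. Choose $M=\lfloor T/(4\ell)\rfloor$ distinct words $\omega\in\Omega_\ell$, with independent uniform signs $y_\omega$. The episode of $\omega$ has modes $\omega_0\omega\omega\omega_0$, where $\omega_0$ is a filler. If $t_0$ is the first round after the opening filler, its nonzero disturbances are $w_{t_0-1}=e_1$ and $w_{t_0+2\ell}=-y_\omega e_2$. After the last episode, continue the walk with zero disturbances. Every online controller has expected cost at least $1/2$ per episode.

The benchmark uses its internal state as a queue. Its basis vectors are the ``filling'' queues of lengths $1,\dots,\ell$ and the ``emptying'' queues of lengths $\ell-1,\dots,0$. The plant coordinate $e_1$ serves as the filling queue of length $0$. In mode $\mu$ the update multiplies by $\rho$ and acts as follows.
\begin{itemize}
\item A filling queue of length below $\ell$ has $\mu$ appended. If this completes a chosen word $\omega$, the vector is also multiplied by $y_\omega$.
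\item A full queue, or a nonempty emptying queue, loses its first symbol and becomes an emptying queue if that symbol is $\mu$. Otherwise it is sent to $0$.
\item The emptying queue of length $0$ is sent to $0$. Its coordinate is the control $u_t$.
\end{itemize}
Each closed-loop matrix has at most one nonzero entry in each row and column, of magnitude at most $\rho$. So this controller belongs to the benchmark.

It plays $\rho^{2\ell}y_\omega$ in round $t_0+2\ell$ and $0$ in the other rounds of the episode. Its cost per episode is at most $\frac12(1-\rho^{2\ell+1}/2)^2\le\frac12-\rho^{2\ell+1}/4$. The expected regret is therefore at least $M\rho^{2\ell+1}/4=T^{1-2\lambda/h-o(1)}$, and $1-2\lambda/h=(1+\theta)/2$.\qed

\end{document}
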